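# The Sharp Relaxation Bound for an Iteration Involving Sunny Nonexpansive Retractions and Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Shi proved strong convergence of a retraction-based viscosity method for $\lambda$-strict pseudocontractions when its two parameters satisfy $\eta<1$ and $k<\lambda/K^2$, where $K$ is the smoothness constant of the space. We show that the method converges in every 2-uniformly smooth Banach space under the product condition $\eta k<\lambda/K^2$, provided that $\eta\le 3/2$, $k\le2$ and $\eta k\le1$. We also find the largest relaxation that is admissible in all such spaces. It is the root $\eta_*=1.56367\ldots$ of $\eta^4-7\eta^3+15\eta^2-14\eta+6$. If $\eta\le\eta_*$, the method converges for all sufficiently small $k$. If $\eta>\eta_*$, it can fail, for every $k$, in a finite-dimensional $\ell_p$ space. In Hilbert spaces with $\lambda\le1/2$, the exact region of convergence is $\eta<2$, $\eta k<2\lambda$.

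## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $j$, and let $C\subset E$ be nonempty, closed and convex. Given $\lambda>0$, we call $T:C\to C$ a $\lambda$-strict pseudocontraction if $B=I-T$ satisfies

$$\langle Bx-By,j(x-y)\rangle\ge\lambda\|Bx-By\|^2,\qquad x,y\in C. \tag{1.1}$$

The methods of Halpern [2], Moudafi [3] and Yamada [4] select a fixed point by means of a variational inequality. In this line, Zheng and Shi [1] studied the recursion

$$x_{n+1}=(1-\eta)x_n+\eta\big[(1-k)Qx_n+kTQx_n\big]-\alpha_nFx_n. \tag{1.2}$$

Here $Q$ is the sunny nonexpansive retraction onto $C$, and $F$ is a strongly positive operator minus a multiple of a contraction. They obtained strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and

$$0<\eta<1,\qquad 0<k<\lambda/K^2. \tag{1.3}$$

Their space is 2-uniformly smooth with constant $K$, is uniformly convex, and has a weakly sequentially continuous duality mapping.

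Known methods dispense with the last two assumptions. Reich's theorem [5] replaces weak continuity, and Chidume and Chidume [6] and Suzuki [7] showed that the two conditions on $\alpha_n$ suffice for averaged mappings. For strict pseudocontractions, the closest results are those of Zhou [8] and of Song and Wang [9]. There the iterates stay in $C$, in which case only the product $\eta k$ matters.

The iterates (1.2) can leave $C$, and then $\eta$ and $k$ act differently. Condition (1.3) makes the unperturbed step an average of the identity and a nonexpansive mapping. In Hilbert spaces, the composition rules of Combettes and Yamada [10] and of Giselsson and Moursi [11] extend this reasoning to the region

$$\eta k<2\lambda\,\eta(2-\eta). \tag{1.4}$$

For general Banach spaces, we know of no earlier result on (1.2) that allows $\eta>1$ when the iterates leave $C$. The unperturbed step need not be nonexpansive for any such $\eta$ (Remark 3.8).

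In this paper we estimate the distance from $x_n$ to $C$ separately from its distance to the solution. Theorem 3.2 contains the theorem of [1] and gives the larger parameter ranges stated in the abstract. Theorem 3.3 shows that the bound $\eta_*$ is exact, even under all the hypotheses that [1] places on the space and the mappings. In Hilbert spaces with $\lambda\le1/2$, Corollary 3.4 removes the factor $\eta(2-\eta)$ from (1.4) for all $0<\eta<2$, and this is optimal.

## 2. Preliminaries

A retraction $Q$ of $E$ onto a subset $D$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t\ge0$. We use three known results.

**Lemma 2.1** (see [12, 13]). *A retraction $Q$ of a smooth Banach space $E$ onto $D$ is sunny and nonexpansive if and only if*

$$\langle x-Qx,j(z-Qx)\rangle\le0,\qquad x\in E,\ z\in D. \tag{2.1}$$

*In that case $Qx$ is the only $y\in D$ such that $\langle x-y,j(z-y)\rangle\le0$ for all $z\in D$.*

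**Lemma 2.2** (see [14]). *If $E$ is 2-uniformly smooth, there is $K>0$ such that, with $\kappa=2K^2$,*

$$\|x\|^2+2\langle y,j(x)\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+\kappa\|y\|^2,\qquad x,y\in E. \tag{2.2}$$

**Lemma 2.3** (see [5]). *Let $E$ be uniformly smooth, and let $S:E\to E$ be nonexpansive with a fixed point. There is a sunny nonexpansive retraction $R$ of $E$ onto $\mathrm{Fix}(S)$, and for each $u\in E$ the solution of $z_t=tu+(1-t)Sz_t$ converges strongly to $Ru$ as $t\downarrow0$.*

From now on $E\ne\{0\}$ satisfies (2.2). Then $\kappa\ge1$, and in Hilbert spaces we take $\kappa=1$. Put

$$\theta=\sqrt{1-1/\kappa}\in[0,1),\qquad \Psi(r,s)=r+s-\frac{\min\{r,s\}}{2\kappa}\quad(r,s\ge0).$$

The function $\Psi$ is positively homogeneous and nondecreasing in each variable. The next lemma is elementary. For a related improvement of the constant 2 for linear projections, see [15].

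**Lemma 2.4.**

(a) *The mapping $j$ is $2\kappa$-Lipschitz.*

(b) *If $\langle d,j(v)\rangle\ge0$, then $\|v-d\|\le\Psi(\|v\|,\|d\|)$ and $-\langle v,j(d)\rangle\le\theta\|v\|\|d\|$.*

(c) *A nonexpansive retraction $Q$ onto $C$ satisfies $\|x-Qx\|\le2\operatorname{dist}(x,C)$. If $Q$ is sunny, the factor $2$ can be replaced by $1+\theta$.*

*Proof.* (a) Apply the left inequality of (2.2) twice, and the right one once, to $\|x+e+h\|^2$. This gives $2\langle h,j(x+e)-j(x)\rangle\le\kappa\|e+h\|^2$. Now take the supremum over $\|h\|=\|e\|$.

(b) We may assume that $m=\min\{\|v\|,\|d\|\}>0$. For $t\ge0$ we have

$$\|v-td\|^2\le\|v\|^2+\kappa t^2\|d\|^2. \tag{2.3}$$

For $t=m/(\kappa\|d\|)\le1$ this yields $\|v-td\|\le\|v\|+m/(2\kappa)$. Adding $(1-t)\|d\|$ proves the first assertion.

For the second, let $\|v\|=\|d\|=1$, and suppose that $c=-\langle v,j(d)\rangle>0$. Then $c+t\le\|v-td\|$, so (2.3) gives $c^2+2ct-(\kappa-1)t^2\le1$ for all $t\ge0$. This is impossible if $\kappa=1$. Otherwise $t=c/(\kappa-1)$ gives $c\le\theta$.

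(c) Let $z\in C$, $v=Qx-z$ and $d=x-Qx$. Then $\|v\|\le\|x-z\|$, and hence $\|d\|\le2\|x-z\|$. If $Q$ is sunny, (2.1) and (b) give

$$\|d\|^2=\langle x-z,j(d)\rangle-\langle v,j(d)\rangle\le(1+\theta)\|x-z\|\|d\|.\qquad\square$$

The polynomial

$$\chi(b)=(1-b)(1-2b^3)-b^3(1+b)=1-b-3b^3+b^4 \tag{2.4}$$

is strictly decreasing on $[0,1]$ and has one zero there, $b_*=0.56367\ldots$. We set $\eta_*=1+b_*$. The next two lemmas treat the two sides of this threshold.

**Lemma 2.5.** *Let $0<b\le b_*$. There are $G>0$ and $\rho\in(0,1)$, depending only on $b$ and $\kappa$, with the following property. If $Q$ is a sunny nonexpansive retraction onto a closed convex set $C$ and*

$$x_{n+1}=Qx_n-b(x_n-Qx_n)+e_n,\qquad n\ge0,$$

*then*

$$\|x_n-Qx_n\|^2\le G^2\Big(\rho^{2n}\|x_0-Qx_0\|^2+\sum_{i=0}^{n-1}\rho^{2(n-1-i)}\|e_i\|^2\Big). \tag{2.5}$$

*Proof.* For $n\ge0$ put $y_n=Qx_n$ and $d_n=x_n-y_n$. Put $f_0=d_0$, and $f_n=e_{n-1}$ for $n\ge1$. For $n<0$ put $y_n=y_0$ and $d_n=f_n=0$. Define

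$$a_n=y_{n-1}-y_n,\qquad v_n=y_{n-2}-y_n,\qquad w_n=(1+b)(y_{n-1}-y_n)+b^2(y_{n-3}-y_n).$$

Then $d_n=a_n-bd_{n-1}+f_n$ for all $n\in\mathbb Z$. Write $f_n'=f_n-bf_{n-1}$ and $f_n''=f_n'+b^2f_{n-2}$. Iterating the recursion gives

$$\begin{aligned}
v_n&=d_n-b^2d_{n-2}+(1+b)a_{n-1}-f_n',\\
(1+b)a_n&=d_n+b(v_n-bd_{n-2})-f_n',\\
w_n&=d_n+b(1+b)v_n+b^3d_{n-3}-f_n''.
\end{aligned} \tag{2.6}$$

Since $C$ is convex, each of $v_n,a_n,w_n$ is a positive multiple of an element of $C-y_n$. By (2.1), $d_n$ has nonpositive pairing with $j(v_n)$, $j(a_n)$ and $j(w_n)$. Also $\langle d_{n-2},j(v_n)\rangle\ge0$. Pair the three identities with $j(v_n)$, $j(a_n)$ and $j(w_n)$ respectively, and use Lemma 2.4(b) in the second. We get

$$\begin{aligned}
\|v_n\|&\le(1+b)\|a_{n-1}\|+\|f_n'\|,\\
(1+b)\|a_n\|&\le b\,\Psi(\|v_n\|,b\|d_{n-2}\|)+\|f_n'\|,\\
\|w_n\|&\le b(1+b)\|v_n\|+b^3\|d_{n-3}\|+\|f_n''\|.
\end{aligned} \tag{2.7}$$

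Next we recover $d$ from $w$. Let $Z$ be the delay operator, $(Za)_n=a_{n-1}$, and let $\pi(z)=1+b+b^2+b^2z+b^2z^2$. Then $w=\pi(Z)a$ and $a=(1+bZ)d-f$. Expand

$$\frac1{(1+bz)\pi(z)}=\sum_{i\ge0}r_i(-bz)^i. \tag{2.8}$$

The coefficients satisfy $(1+b+b^2)r_i=1+br_{i-1}-r_{i-2}$, with $r_{-1}=r_{-2}=0$. This recursion has the constant solution $\bar r=1/(2+b^2)$, and therefore

$$|r_i-\bar r|\le\max\{|r_{i-1}-\bar r|,|r_{i-2}-\bar r|\}.$$

By induction, $0\le r_i\le2\bar r$. Setting $z=-1$ in (2.8) gives $\sum r_ib^i=1/(1-b^3)$. As $a,d,f,w$ vanish at negative indices, we may invert the operators to obtain

$$\|d_n\|\le\sum_{i\ge0}r_ib^i\|w_{n-i}\|+\sum_{i\ge0}b^i\|f_{n-i}\|. \tag{2.9}$$

Fix $m\ge0$ and $\rho\in[3/4,1)$. Let $D$, $M$ and $\Phi$ be the maxima over $n\le m$ of $\rho^{m-n}\|v_n\|$, $\rho^{m-n}\|d_n\|$ and $\rho^{m-n}\|f_n\|$. A delay by $i$ increases such a maximum by a factor of at most $\rho^{-i}$. Moreover, $\sum r_i(b/\rho)^i=1/(1-b^3)+O(1-\rho)$. Thus (2.7) and (2.9) give

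$$\max\big\{D-b\Psi(D,bM),\ (1-2b^3)M-b(1+b)D\big\}\le C_b\big(\Phi+(1-\rho)(D+M)\big), \tag{2.10}$$

where $C_b$ depends only on $b$.

The left side of (2.10) is positive at every nonzero pair $(D,M)$ of nonnegative numbers. This is clear if $D=0$ or $M=0$. If $D,M>0$ and both entries were nonpositive, we would have

$$(1-b)D<b^2M,\qquad (1-2b^3)M\le b(1+b)D.$$

These imply $\chi(b)<0$, contrary to $b\le b_*$.

By continuity and homogeneity, the left side of (2.10) is therefore at least $c(D+M)$ for some $c=c(b,\kappa)>0$. Choose $\rho$ with $C_b(1-\rho)\le c/2$. Then $\|d_m\|\le M\le(2C_b/c)\Phi$, which implies (2.5). $\square$

**Lemma 2.6.** *Let $b_*<b<1$. There are $N\ge2$, $a\in(0,1)$ and functions $g_m,d_m:\mathbb Z_N\to\mathbb R$, $1\le m\le4$, with the following properties.*

(a) *$g_m(0)=0$, and $g_m(t)>0$ for $t\ne0$.*

(b) *$d_m$ never vanishes, and*

$$d_m(t+1)=-b\,d_m(t)+g_m(t)-g_m(t+1). \tag{2.11}$$

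(c) *Let $\sigma_m(t)$ be the sign of $d_m(t)$. For each $(m,t)$ there is an index $m'=m'(m,t)$, different from $m$ if $t=0$, such that*

$$\sigma_m(t)\big(g_m(t+l)-g_m(t)\big)\le a\,g_{m'}(l),\qquad l\in\mathbb Z_N. \tag{2.12}$$

*Proof.* First we choose the constants. Put $c=1/(1+b)$. Since $b>0.56$, we have $(1-b)^2/b^2<c$ and $b+b^2+b^3>1$. The inequality $P(1-2b^3)<b(1-b^2)$ holds at $P=1/2$ because $b>1/2$. It holds at $P=(1-b)^2/b^2$ because $\chi(b)<0$. So we can fix $P$ with

$$\max\Big\{\frac12,\frac{(1-b)^2}{b^2}\Big\}<P<c,\qquad P(1-2b^3)<b(1-b^2).$$

The last inequality says that

$$\tau=\frac{P}{b^3P/(1-b)+b(1+b)(1-P)}$$

lies in $(0,1)$. Put $\xi_2=P+\tau(1-P)\in(P,1)$.

For an integer $L\ge1$ and numbers $h\in(c,1)$ and $\xi_1<1$, set

$$\Sigma=\sum_{i=0}^{2L-1}b^i,\qquad q_1=\frac{(1+b)h-b\xi_1}{b^2\Sigma},\qquad q_2=\frac{\tau P}{(1-b)\Sigma}.$$

As $L\to\infty$, $h\downarrow c$ and $\xi_1\uparrow1$, we have $q_1\to(1-b)^2/b^2$ and $q_2\to\tau P$. Fix $L,h,\xi_1$ so that

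$$q_1>0,\qquad \xi_1-q_1>1-P,\qquad q_2<P.$$

Since $b^3<1<b+b^2+b^3$, there is $w\in(0,bP)$ such that $H=P+b^3P+(1+b)w$ satisfies $P+q_2<H<2P$. Finally, take $r<P$ so close to $P$ that $br>w$ and $(1+b)r>P+w$.

Next we define the functions. Let $N=4L+8$. Write $[x,y]$ for the number $(bx+y)/(1+b)$, and $(x,y)^L$ for $L$ repetitions of the pair $x,y$. The values at $t=0,\dots,N-1$ are

$$\begin{aligned}
g_1&:\quad 0,\ c,\ 1,\dots,1,\ [1,\xi_1],\ \xi_1,\ (\xi_1-q_1,\xi_1)^L,\ h;\\
g_2&:\quad 0,\ c,\ 1,\dots,1,\ [1,P],\ P,\ (P+q_2,P)^L,\ \xi_2,\ P;\\
g_3&:\quad 0,\ P,\ P,\ P+w,\ H,\dots,H,\ [H,P],\ P,\ (P+q_2,P)^L,\ \xi_2,\ P;\\
g_4&:\quad 0,\ r,\ (1+b)r,\dots,(1+b)r,\ br.
\end{aligned}$$

Each constant stretch has the length needed to fill the period, and it extends at least to $t=2L+3$.

Set $d_m(0)=0$ and follow (2.11). In each case $d_m$ vanishes on the constant stretch. For $m=3$ the preceding values are $d_3(1)=-P$, $d_3(2)=bP$ and $d_3(3)=-b^2P-w$. Along a descent $x,[x,y],y$, the values of $d_m$ are $0,(x-y)/(1+b),0$. During the $2L$ alternating jumps, $d_m$ is negative after a rise and positive after a fall, and it ends with modulus $q_1\Sigma$ or $q_2\Sigma$. Consequently,

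$$\begin{aligned}
d_1(-1)&=bq_1\Sigma+\xi_1-h=h/b,\\
d_2(-1)=d_3(-1)&=b^2q_2\Sigma+(1+b)(\xi_2-P)=P/b,\\
d_4(-1)&=r.
\end{aligned}$$

Thus $b\,d_m(-1)=g_m(-1)$, and (2.11) holds on all of $\mathbb Z_N$.

Put $\sigma_m(t)=-1$ if $t=0$ or $d_m(t)<0$, and $\sigma_m(t)=1$ otherwise. We claim that for a suitable $m'$,

$$\sigma_m(t)\big(g_m(t+l)-g_m(t)\big)<g_{m'}(l),\qquad l\ne0. \tag{2.13}$$

The nonzero values of $g_1$ lie in $(1-P,1]$, those of $g_2$ and $g_3$ in $[P,2P)$, and those of $g_4$ in $[br,(1+b)r]$. If $\sigma_m(t)=1$, the left side of (2.13) is thus less than $P$, and $m'=2$ works. If $t=0$, any $m'\ne m$ works.

In the remaining cases $d_m(t)<0$. Let $\gamma_m=\min_{t\ne0}g_m(t)$. Treating $l=-t$ separately, it is enough to check that $g_m(t)<g_{m'}(-t)$ and $g_m(t)-\gamma_m<\gamma_{m'}$. The table lists all these cases.

| $m$ | $t$ | $m'$ | $g_m(t)<g_{m'}(-t)$ because | $g_m(t)-\gamma_m<\gamma_{m'}$ because |
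|---|---|---|---|---|
| $1,2,3$ | $1$ | $1$ | $P<c<h$ | $c-(1-P)<1-P$ |
| $4$ | $1$ | $2$ | $r<P$ | $r-br<P$ |
| $1$ | $-2i,\ 1\le i\le L$ | $2$ | $\xi_1<1$ | $\xi_1-(1-P)<P$ |
| $2,3$ | $-2$ | $2$ | $\xi_2<1$ | $\xi_2-P<P$ |
| $2,3$ | $-2i,\ 2\le i\le L+1$ | $3$ | $P+q_2<H$ | $q_2<P$ |
| $3$ | $3$ | $4$ | $P+w<(1+b)r$ | $w<br$ |

The first row uses $c+2P<3c<2$. This proves (2.13).

Finally we remove the zeros of $d_m$. Since $\sigma_m$ takes both signs, there is $\tilde d_m$ with $\sigma_m\tilde d_m>0$ and $\sum_t\tilde d_m(t)=0$. Because of the zero sum, there is a periodic $\tilde g_m$ with $\tilde g_m(0)=0$ such that $(\tilde g_m,\tilde d_m)$ satisfies (2.11). Add a small positive multiple of this pair to $(g_m,d_m)$. Then (a), (b) and the finitely many strict inequalities (2.13) hold, and $\sigma_m$ is the sign of $d_m$. Any $a<1$ close enough to $1$ gives (2.12). $\square$

## 3. Main Results

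Our standing hypotheses are as follows.

(C1) $E$ is a real 2-uniformly smooth Banach space, with $K,\kappa,\theta$ as in Section 2.

(C2) $Q$ is a nonexpansive retraction of $E$ onto a nonempty closed convex set $C$.

(C3) $T:C\to C$ satisfies (1.1) and has a fixed point.

(C4) $F:E\to E$ is Lipschitz, and $\langle Fx-Fy,j(x-y)\rangle\ge\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y\in C$.

(C5) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

In [1] one has $F=A-\delta\vartheta$, where $A$ is bounded, linear and strongly positive with constant $\gamma$, and $\delta\vartheta$ has Lipschitz constant less than $\gamma$. Such an $F$ satisfies (C4).

We seek $x^\dagger\in\mathrm{Fix}(T)$ with

$$\langle Fx^\dagger,j(z-x^\dagger)\rangle\ge0,\qquad z\in\mathrm{Fix}(T). \tag{3.1}$$

**Algorithm 3.1** (cf. [1]). Fix $\eta,k>0$ and any $x_0\in E$, and set

$$x_{n+1}=(1-\eta)x_n+\eta\big[(1-k)Qx_n+kTQx_n\big]-\alpha_nFx_n,\qquad n\ge0. \tag{3.2}$$

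**Theorem 3.2.** *Assume* (C1)–(C5) *and $\eta k<\lambda/K^2$. Then (3.1) has a unique solution $x^\dagger$, and (3.2) converges strongly to $x^\dagger$ in each of the following cases.*

(i) *$\eta k\le1$, $\eta<3/2$ and $k<2$.*

(ii) *$Q$ is sunny, $\eta k\le1$, $(1+\theta)(\eta-1)<1$ and $\theta(k-1)<1$. The last two inequalities always hold when $\eta\le3/2$ and $k\le2$.*

(iii) *$\eta\le1$ and $k<\lambda/K^2$.*

(iv) *$Q$ is sunny, $1<\eta\le\eta_*$ and $k<c_0\lambda$, where $c_0>0$ depends only on $\eta$ and $K$.*

*Proof.* **Step 1: the solution.** This step is the standard use of Reich's theorem. By (1.1) and (2.2),

$$\|(I-tB)x-(I-tB)y\|^2\le\|x-y\|^2-t(2\lambda-\kappa t)\|Bx-By\|^2 \tag{3.3}$$

for $x,y\in C$ and $t\ge0$. Let $t_0=\min\{1,2\lambda/\kappa\}$. Then $S=(I-t_0B)Q$ is a nonexpansive mapping of $E$ into $C$, and $\mathrm{Fix}(S)=\mathrm{Fix}(T)$. Let $R$ be the retraction of Lemma 2.3.

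By (C4) and (2.2), $R(I-\tau F)$ is a contraction of the closed set $\mathrm{Fix}(T)$ for small $\tau>0$. By Lemma 2.1, its fixed points are exactly the solutions of (3.1). So $x^\dagger$ exists and is unique. The same lemma gives $Ru=x^\dagger$ for $u=x^\dagger-Fx^\dagger$.

Let $z_t=tu+(1-t)Sz_t$. Since $I-S$ is accretive, every $y\in C$ satisfies

$$t\langle u-z_t,j(y-z_t)\rangle=(1-t)\langle z_t-Sz_t,j(y-z_t)\rangle\le\|By\|\,\|y-z_t\|.$$

Now $z_t\to x^\dagger$ and $j$ is Lipschitz. Hence, for each bounded subset of $C$ and each $\zeta>0$, there is $M_\zeta$ such that on this subset

$$\langle-Fx^\dagger,j(y-x^\dagger)\rangle\le\zeta+M_\zeta\|By\|. \tag{3.4}$$

**Step 2: two estimates.** Put $s=\eta k$, $\beta=1-\eta\in(-1,1)$, and

$$y_n=Qx_n,\qquad d_n=x_n-y_n,\qquad r_n=\|x_n-x^\dagger\|,\qquad w_n=y_n+\beta d_n-sBy_n.$$

Then $x_{n+1}=w_n-\alpha_nFx_n$. We claim that in each of the four cases there are numbers $u_n\ge\|d_n\|^2$ and constants $\omega\in[0,1)$, $c_1>0$ and $c_2,c_3,c_4\ge0$ such that

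$$\|w_n-x^\dagger\|^2\le r_n^2-c_1\|By_n\|^2+c_2\|d_n\|^2, \tag{3.5}$$

$$u_{n+1}\le\omega u_n+c_3\|By_n\|^2+c_4\alpha_n^2\|Fx_n\|^2, \tag{3.6}$$

$$c_2c_3<c_1(1-\omega). \tag{3.7}$$

Write $z=y_n-x^\dagger$ and $g=\langle d_n,j(z)\rangle$. We have $\|z\|\le r_n$, and (2.2) gives

$$\|z\|^2+2g\le r_n^2\le\|z\|^2+2g+\kappa\|d_n\|^2.$$

In particular $2g\ge-\kappa\|d_n\|^2$. Considering $\beta\ge0$ and $\beta<0$ separately, we find $\|z\|^2+2\beta g\le r_n^2+\kappa\|d_n\|^2$. By (2.2) and (1.1), for every $\varepsilon>0$,

$$\|w_n-x^\dagger\|^2\le r_n^2-s\big(2\lambda-(1+\varepsilon)\kappa s\big)\|By_n\|^2+\kappa(2+\varepsilon^{-1})\|d_n\|^2. \tag{3.8}$$

*Cases* (i) *and* (ii). Since $\kappa s<2\lambda$, a small $\varepsilon$ in (3.8) gives (3.5). Let $\delta_n=\operatorname{dist}(x_n,C)$. By Lemma 2.4(c), $\|d_n\|\le c\delta_n$, with $c=2$ in case (i) and $c=1+\theta$ in case (ii). We can write $w_n$ in three ways:

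$$\begin{aligned}
w_n&=(1-s)y_n+sTy_n+(1-\eta)d_n\\
&=(1-\eta)x_n+\eta\big[(1-k)y_n+kTy_n\big]\\
&=(1-s)x_n+sTy_n+(s-\eta)d_n.
\end{aligned}$$

Recall that $s\le1$, that $Ty_n\in C$, and that the distance to $C$ is a convex function. The three expressions give $\operatorname{dist}(w_n,C)\le\omega\delta_n$ with, respectively,

$$\omega=\begin{cases}c(\eta-1),&\eta\ge1,\\ 1-\eta,&\eta<1,\ k\le1,\\ 1-\eta\big[1-(c-1)(k-1)\big],&\eta<1,\ k>1.\end{cases}$$

The hypotheses ensure that $0\le\omega<1$. From $\delta_{n+1}\le\omega\delta_n+\alpha_n\|Fx_n\|$ we obtain

$$\delta_{n+1}^2\le\omega\delta_n^2+(1-\omega)^{-1}\alpha_n^2\|Fx_n\|^2.$$

So (3.6) and (3.7) hold with $u_n=4\delta_n^2$ and $c_3=0$.

*Case* (iii). Here $w_n=(1-\eta)x_n+\eta(I-kB)y_n$ is a convex combination. By (3.3), inequality (3.5) holds with $c_1=s(2\lambda-\kappa k)$ and $c_2=0$. Moreover,

$$\delta_{n+1}\le(1-\eta)\delta_n+s\|By_n\|+\alpha_n\|Fx_n\|.$$

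Squaring as before gives (3.6) with $u_n=4\delta_n^2$ and $\omega=1-\eta$. Condition (3.7) holds because $c_2=0$.

*Case* (iv). Apply Lemma 2.5 with $b=\eta-1$ and $e_n=-sBy_n-\alpha_nFx_n$. Let $u_n$ be the right side of (2.5). Then (3.6) holds with $\omega=\rho^2$, $c_3=2G^2s^2$ and $c_4=2G^2$. Taking $\varepsilon=1$ in (3.8) gives $c_1=2s(\lambda-\kappa s)$ and $c_2=3\kappa$. Both $c_1>0$ and (3.7) follow from $k<c_0\lambda$ if we set

$$c_0=\frac1{\eta\kappa}\Big(1+\frac{3G^2}{1-\rho^2}\Big)^{-1}.$$

**Step 3: convergence.** Let $\Lambda$ be a Lipschitz constant of $F$. We use (C4), Lemma 2.4(a) and the inequality $\|y_n-x^\dagger\|^2\ge r_n^2-2r_n\|d_n\|$. With $\phi_n=\langle-Fx^\dagger,j(y_n-x^\dagger)\rangle$, they give

$$\langle Fx_n,j(w_n-x^\dagger)\rangle\ge\mu r_n^2-\phi_n-(2\mu+\Lambda)r_n\|d_n\|-2\kappa\|Fx_n\|\big(\|d_n\|+s\|By_n\|\big).$$

Also $\|Fx_n\|\le\|Fx^\dagger\|+\Lambda r_n$. By (2.2), (3.5) and Young's inequality, for every $\varepsilon>0$ there is a constant $M$ such that

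$$r_{n+1}^2\le(1-2\mu\alpha_n)r_n^2-(c_1-\varepsilon)\|By_n\|^2+(c_2+\varepsilon)u_n+2\alpha_n\phi_n+M\alpha_n^2(1+r_n^2).$$

By (3.7), we can choose $\nu,\varepsilon>0$ with $c_2+2\varepsilon\le\nu(1-\omega)$ and $\nu c_3+2\varepsilon\le c_1$. Put $V_n=r_n^2+\nu u_n$. Adding $\nu$ times (3.6), and enlarging $M$, we get

$$V_{n+1}\le V_n-2\mu\alpha_nr_n^2-\varepsilon u_n-\varepsilon\|By_n\|^2+2\alpha_n\phi_n+M\alpha_n^2(1+r_n^2).$$

For large $n$ we have $M\alpha_n\le\mu$, $\mu\nu\alpha_n\le\varepsilon$ and $\mu\alpha_n<1$. For these $n$,

$$V_{n+1}\le(1-\mu\alpha_n)V_n-\varepsilon\|By_n\|^2+2\alpha_n\phi_n+M\alpha_n^2. \tag{3.9}$$

Since $2\phi_n\le\mu V_n/2+2\|Fx^\dagger\|^2/\mu$, the sequence $\{V_n\}$ is bounded. Hence (3.4) applies to $\{y_n\}$. Using $2\alpha_nM_\zeta\|By_n\|-\varepsilon\|By_n\|^2\le\alpha_n^2M_\zeta^2/\varepsilon$ in (3.9), we arrive at

$$V_{n+1}\le(1-\mu\alpha_n)V_n+\alpha_n\big(2\zeta+(M+M_\zeta^2/\varepsilon)\alpha_n\big).$$

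By (C5), $\limsup_nV_n\le2\zeta/\mu$. As $\zeta>0$ is arbitrary, $x_n\to x^\dagger$. $\square$

Cases (iii) and (iv) show that, for sunny $Q$, every $\eta\le\eta_*$ is admissible when $k$ is small. We now show that no larger $\eta$ is admissible in all spaces.

**Theorem 3.3.** *Let $\eta>\eta_*$. There are a finite-dimensional $\ell_p$ space $E$ with $2\le p<\infty$, a sunny nonexpansive retraction $Q$ onto a polyhedron $C\subset E$, points $x_0\in C$ and $u\in E$, and a sequence satisfying* (C5) *with the following property. For $T=I$, $Fx=x-u$ and every $k>0$, the sequence (3.2) does not converge.*

The identity is $\lambda$-strict for every $\lambda$. The space is uniformly convex and 2-uniformly smooth, and its duality mapping is weakly continuous. Thus the example meets every hypothesis of [1] except the bound on $\eta$.

*Proof.* Since $T=I$, the parameter $k$ plays no role.

If $\eta\ge2$, take $E=\mathbb R$, $C=\{0\}$, $x_0=0$ and $u=1$. Consider two sequences satisfying (C5) that differ only in $\alpha_0$. The two values of $x_1$ differ, and each later step multiplies the difference by $1-\eta-\alpha_n\le-1$. The only possible limit is $0$, so at least one of the two runs diverges.

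Now let $\eta<2$, and apply Lemma 2.6 with $b=\eta-1$. Let $E=\ell_p(\Gamma)$, where $\Gamma=\{1,2,3,4\}\times\mathbb Z_N$ and $p\ge2$ will be chosen below. For $t\in\mathbb Z_N$ define

$$Y_t(m,l)=g_m(t+l),\qquad D_t(m,l)=d_m(t+l),\qquad X_t=Y_t+D_t.$$

By (2.11),

$$X_{t+1}=(1-\eta)X_t+\eta Y_t. \tag{3.10}$$

For $t\in\mathbb Z_N$ and $i=(m,l)\in\Gamma$, put $\sigma=\sigma_m(t+l)$ and $i'=(m'(m,t+l),-t)$. By Lemma 2.6(c), $i'\ne i$. With $\mathbf e_i$ denoting the unit vectors, set

$$H_{t,i}=\{x:\sigma x(i)-a\,x(i')\le\sigma Y_t(i)\},\qquad \mathbf n_{t,i}=\sigma\mathbf e_i-a^{p-1}\mathbf e_{i'},\qquad C=\bigcap_{t,i}H_{t,i}.$$

By (2.12), all of $Y_0,\dots,Y_{N-1}$ lie in $C$. Since $Y_t(i')=0$, the point $Y_t$ lies on the boundary of $H_{t,i}$.

First we construct $Q$. Half-spaces involving two coordinates are known to be nonexpansive retracts of $\ell_p$ (see [16]); we include the short argument. Let $\psi(r)=|r|^{p-2}r$. For $v\ne0$, the number $\langle\mathbf n_{t,i},j(v)\rangle$ is a positive multiple of $\psi(\sigma v(i))-\psi(a\,v(i'))$. As $\psi$ is increasing,

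$$\langle\mathbf n_{t,i},j(z-y)\rangle\le0,\qquad z\in H_{t,i},\ y\in\partial H_{t,i}. \tag{3.11}$$

By Lemma 2.1, the mapping

$$x\longmapsto x-\frac{\max\{\sigma x(i)-a\,x(i')-\sigma Y_t(i),\,0\}}{1+a^p}\,\mathbf n_{t,i}$$

is therefore a nonexpansive retraction onto $H_{t,i}$. Since $E$ is strictly convex and $C\neq\emptyset$, the arithmetic mean of these mappings has fixed point set $C$. Lemma 2.3 now provides a sunny nonexpansive retraction $Q$ onto $C$.

Next we choose $p$. As $p\to\infty$, $\mathbf n_{t,i}$ tends to $\operatorname{sign}(D_t(i))\,\mathbf e_i$, and no coordinate of $D_t$ is zero. So we can fix $p$ such that, for every $t$, the vectors $\mathbf n_{t,i}$, $i\in\Gamma$, form a basis in which $D_t$ has strictly positive coordinates.

By (3.11) and Lemma 2.1, $Q(Y_t+d)=Y_t$ for every nonnegative combination $d$ of these basis vectors. Hence there is $r>0$ such that

$$Qx=Y_t\quad\text{whenever }\|x-X_t\|\le r. \tag{3.12}$$

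Finally, take $x_0=Y_0$, $u=2X_1-Y_0$ and $\alpha_0=1/2$, so that $x_1=X_1$. Put $M=r+\max_t\|u-X_t\|$, and $\alpha_n=(1-b)r/(Mn)$ for $n\ge1$. Read the index of $X_n$ modulo $N$. If $\|x_n-X_n\|\le r$, then (3.10) and (3.12) give

$$\|x_{n+1}-X_{n+1}\|\le b\|x_n-X_n\|+M\alpha_n\le r.$$

By induction, $Qx_n=Y_n$ for all $n\ge1$. This sequence is periodic and nonconstant, so $\{x_n\}$ does not converge. $\square$

Cases (i) and (ii) of Theorem 3.2 also yield exact statements.

**Corollary 3.4.** *Let $0<\lambda\le1/2$ and $\eta,k>0$. The sequence (3.2) converges to $x^\dagger$ for every $x_0$ and all Hilbert space data satisfying* (C1)–(C5), *with $Q$ the metric projection, if and only if $\eta<2$ and $\eta k<2\lambda$.*

*Proof.* Sufficiency is case (ii), with $K^2=1/2$ and $\theta=0$.

For necessity, take $E=\mathbb R$, $F=I$ and $x_0=1$. If $\eta\ge2$, let $C=\{0\}$; then $x_{n+1}=(1-\eta-\alpha_n)x_n$. If $\eta k\ge2\lambda$, let $C=\mathbb R$ and $Tx=(1-1/\lambda)x$; then $x_{n+1}=(1-\eta k/\lambda-\alpha_n)x_n$. In both cases $|x_n|\ge1$, while $x^\dagger=0$. $\square$

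**Corollary 3.5.** *Let $\eta,k>0$ and $\eta k\le1$, and allow retractions that are not sunny. The sequence (3.2) converges to $x^\dagger$ for every $x_0$ and all data satisfying* (C1)–(C5) *and $\eta k<\lambda/K^2$ if and only if $\eta<3/2$ and $k<2$.*

*Proof.* Sufficiency is case (i).

For necessity, let $E=\mathbb R$, $C=[-1,1]$ and $x_0=3$. Let $Q$ be the odd function equal to $x$ on $[0,1]$, to $2-x$ on $[1,3]$, and to $-1$ on $[3,\infty)$. It is a nonexpansive retraction onto $C$.

If $\eta\ge3/2$, take $T=I$ and $F=I$. Then $|x_n|\ge3$ implies $|x_{n+1}|=(\eta-1+\alpha_n)|x_n|+\eta\ge3$.

If $k\ge2$, then $\eta\le1/2$. Take $T\equiv1$, for which $\lambda/K^2=2$, together with $Fx=x-3$ and $\alpha_n\le1/2$. Then $x_n\ge3$ implies

$$x_{n+1}-3=(1-\eta-\alpha_n)(x_n-3)+2\eta(k-2)\ge0.$$

In both cases the iterates stay away from $C$. $\square$

The choice $Fx=x-u$ gives the anchored form of the method.

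**Algorithm 3.6.** Fix $\eta,k>0$ and $x_0,u\in E$, and set

$$x_{n+1}=\alpha_nu+(1-\eta-\alpha_n)x_n+\eta\big[(1-k)Qx_n+kTQx_n\big],\qquad n\ge0. \tag{3.13}$$

**Corollary 3.7.** *Assume* (C1)–(C3), (C5), *$\eta k<\lambda/K^2$ and one of the conditions* (i)–(iv) *of Theorem 3.2. Then (3.13) converges strongly to $Ru$, where $R$ is the sunny nonexpansive retraction of $E$ onto $\mathrm{Fix}(T)$.*

*Proof.* By Lemma 2.1, $Ru$ solves (3.1) for $Fx=x-u$. $\square$

**Remark 3.8.** For any $\eta>1$, the unperturbed step of (3.2) can increase the distance to a fixed point. Let $T=I$, and let $Q$ be the averaging projection of $\ell_p^n$ onto the constant vectors, which is sunny and nonexpansive. For $x=(-1,1,\dots,1)$, the first coordinate of $(1-\eta)x+\eta Qx$ is $2\eta-1-2\eta/n$. This exceeds $\|x\|_p=n^{1/p}$ if first $n$ and then $p$ are taken large.

**Remark 3.9.** For sunny retractions outside Hilbert spaces, we have determined the range of $\eta$ that is admissible in all spaces, but not the whole region in the $(\eta,k)$-plane. We do not claim that the bounds on $k$ in cases (ii) and (iv) are optimal there.
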